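# A Short Proof of the Approximation Scheme for Pricing Homogeneous Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with unlimited copies of $m$ items faces $n$ single-minded bidders whose valuations lie in $[1,B]$. She seeks item prices of maximum revenue, subject to global envy-freeness: no set of items may cost more than a set of larger cardinality. Grigoriev, van Loon, Uetz and Vredeveld gave a PTAS for this problem, in which prices are rounded and the constraint is then repaired. We give a simpler proof that needs no repair. A single inequality shows that every admissible price vector is close to a nonnegative combination of a few vectors of the form $\mathbf 1$ or $\mathbf 1\pm e_i$. Every such combination is admissible, so its coefficients can be rounded freely. The running time stays within the original bound. We also treat integral prices, and show that with limited availability of items there is no PTAS unless P = NP.

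**Keywords:** Bundle pricing, approximation schemes, global envy-freeness, rounding

## 1 Introduction

Suppose that a seller posts a price for each of her items, and that each customer wants one particular bundle, which he buys if he can afford it. When the items are of a similar kind, it is natural to demand that more items never cost less than fewer items. This condition, *global envy-freeness*, was introduced by Grigoriev, van Loon, Uetz and Vredeveld [5]. Their main algorithmic theorem says that under this condition, and with unlimited availability of items, revenue maximization admits a polynomial time approximation scheme (PTAS).

The obstacle in proving that theorem is that rounding the prices can destroy the condition. We avoid it by a change of variables. Prices are written as nonnegative combinations of very simple admissible price vectors, and we round the coefficients instead of the prices.

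### 1.1 Model

The model is that of [5]. There are items $I=\{1,\dots,m\}$ and bidders $J=\{1,\dots,n\}$. Bidder $j$ wants a nonempty bundle $I_j\subseteq I$ and has valuation $b_j\ge 1$. Put $B=\max_j b_j$. Except in Section 3, items are available in unlimited quantity.

A *pricing* is a vector $p\in\mathbb R^m_{\ge0}$, and a set $S\subseteq I$ costs $p(S)=\sum_{i\in S}p_i$. The *winners* are the bidders with $p(I_j)\le b_j$, and the *revenue* $\Pi(p)$ is the sum of $p(I_j)$ over the winners. A pricing is *globally envy-free* if
$$p(S)\le p(T)\qquad\text{for all } S,T\subseteq I \text{ with } |S|<|T|. \tag{1}$$
The problem is to maximize $\Pi(p)$ subject to (1).

Inequalities between vectors are meant coordinatewise. Running times count arithmetic operations, the constants in $O(\cdot)$ may depend on the precision $\varepsilon$, and $\log x$ stands for $\max\{1,\log_2x\}$.

### 1.2 Related work

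Theorem 5 of [5] gives a $(1+\varepsilon)$-approximation in time $O(nm^{6/\varepsilon}(\log B)^{6/\varepsilon})$ for $0<\varepsilon<1$. The proof derives a family of inequalities between the sorted prices and splits the items by rank into three classes. It prices the middle class uniformly and rounds all prices. The result may violate (1), so some prices are rounded a second time, and an argument by contradiction is used to recover (1). A PTAS also appears in the journal article of these authors with Sviridenko [4]. Our comparisons refer to the text of [5], and we know of no proof outside this line of work.

We keep from [5] the idea of giving one common price to all but a constant number of items and enumerating the possibilities. Searching a geometric grid in constant dimension is also an established technique, used by Hartline and Koltun [6] to price a constant number of items.

In fair division, set functions satisfying the strict form of (1) are called *leveled* [2, 3]. It is folklore that the decisive instance of (1) compares the cheaper half of the items with the dearer half. This observation underlies the contest problem [1], for example, and it is where our proof starts.

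### 1.3 Our results

In Sections 2.1 and 2.2 we prove Theorem 5 of [5], including its time bound, without using any outside result. The proof applies (1) to a single pair of sets and rounds once. Every pricing that the algorithm considers satisfies (1) by construction, so nothing has to be tested or repaired. Prices that are zero or arbitrarily small are covered as well.

Two supplements, which the main proof does not need, concern the variants mentioned in [5]. Section 2.3 extends the scheme to integral prices. Section 3 shows that the extension to limited availability, stated as Corollary 2 in [5], is impossible unless P = NP.

## 2 Unlimited availability of items

### 2.1 Elementary pricings

Let $\mathbf 1$ be the all-ones vector and $e_i$ the $i$th unit vector. We call the $2m+1$ vectors
$$\mathbf 1,\qquad \mathbf 1+e_i,\qquad \mathbf 1-e_i\qquad(i\in I)$$
*elementary pricings*. A set of $s$ items costs $s$ under $\mathbf 1$, either $s$ or $s+1$ under $\mathbf 1+e_i$, and either $s-1$ or $s$ under $\mathbf 1-e_i$. So each elementary pricing satisfies (1). By linearity, *every nonnegative combination of elementary pricings is globally envy-free*. Conversely, a few of them suffice to approximate any globally envy-free pricing.

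**Lemma 1.** *Let $p$ be globally envy-free and let $k\ge2$ be an integer. There is a nonnegative combination $q$ of at most $k$ elementary pricings such that $q\le p\le\frac{k+1}{k-1}\,q$.*

*Proof.* Number the items so that $p_1\le\dots\le p_m$. Let $h=\lceil m/2\rceil$, and let $t=p_{m-h+1}$ be the median price. Let $T$ consist of the first $h$ items and $S$ of the last $h-1$. Prices in $T$ are at most $t$, prices in $S$ are at least $t$, and the remaining item, if there is one, has price $t$. By (1),
$$\sum_{i\in I}|p_i-t|=\bigl(ht-p(T)\bigr)+\bigl(p(S)-(h-1)t\bigr)\le t. \tag{2}$$
Hence $E=\{i:|p_i-t|>t/k\}$ has at most $k-1$ elements, and
$$r=\Bigl(t-\sum_{i\in E}|p_i-t|\Bigr)\mathbf 1+\sum_{i\in E}|p_i-t|\,\bigl(\mathbf 1+\operatorname{sgn}(p_i-t)\,e_i\bigr) \tag{3}$$
is a nonnegative combination of at most $k$ elementary pricings. We have $r_i=p_i$ for $i\in E$ and $r_i=t$ otherwise. Thus $(1-\frac1k)r\le p\le(1+\frac1k)r$, and we can take $q=(1-\frac1k)r$. □

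### 2.2 Approximation scheme

It remains to guess $k$ elementary pricings and their coefficients. Given $0<\varepsilon<1$, put
$$k=\lceil4/\varepsilon\rceil\ge5,\qquad \delta=\frac1{2k},\qquad \eta=\frac{\delta^2}{m^2}.$$
Let the grid $X$ consist of $0$, $1/m$, and those numbers $\eta(1+\delta)^z$, $z=0,1,2,\dots$, that are at most $B$. For $x\ge0$, let $x'$ be the largest grid point not exceeding $x$. Then
$$x\le(1+\delta)x'+\eta\qquad\text{whenever } x\le B. \tag{4}$$

> **Algorithm 1.** For all elementary pricings $g_1,\dots,g_k$ and all $x_1,\dots,x_k\in X$, compute the revenue of the candidate $x_1g_1+\dots+x_kg_k$. Return a candidate of maximum revenue.

**Theorem 1.** *Let $0<\varepsilon<1$. With unlimited availability of items, Algorithm 1 returns a globally envy-free pricing whose revenue is at least $1/(1+\varepsilon)$ times that of any globally envy-free pricing. It runs in time $O(nm^{k+1}(\log (mB))^k)$, and hence in time $O(nm^{6/\varepsilon}(\log B)^{6/\varepsilon})$.*

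*Proof.* All candidates are globally envy-free. Let $A$ be the revenue of the output. The candidate $\frac1m\mathbf 1$ charges each bidder between $1/m$ and $1$, so $A\ge n/m$.

Let $p$ be any globally envy-free pricing, with set of winners $W$. Take $q=\sum_{\ell=1}^k x_\ell g_\ell$ from Lemma 1, and consider the candidate $q'=\sum_{\ell=1}^k x'_\ell g_\ell$. Since $q'\le q\le p$, all bidders in $W$ also win under $q'$.

Fix $j\in W$. Each $g_\ell(I_j)$ is an integer between $0$ and $2m$. If it is nonzero, then $x_\ell\le q(I_j)\le B$, so (4) applies to $x_\ell$. Therefore
$$q(I_j)\le(1+\delta)\,q'(I_j)+2km\eta=(1+\delta)\,q'(I_j)+\delta/m .$$
Summing over $W$ and using $n/m\le A$ gives $\sum_{j\in W}q(I_j)\le(1+2\delta)A=\frac{k+1}{k}A$. By Lemma 1,
$$\Pi(p)\le\frac{k+1}{k-1}\cdot\frac{k+1}{k}\,A\le\Bigl(1+\frac4k\Bigr)A\le(1+\varepsilon)A,$$
where the middle inequality holds because $(k+1)^2\le(k+4)(k-1)$ for $k\ge5$.

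There are at most $((2m+1)|X|)^k$ candidates, where $|X|=O(\log (mB))$, and each is evaluated in time $O(nm)$. This gives the first time bound. The second follows from $\log (mB)\le2\log m\log B$ and $k+1<6/\varepsilon$, where the strict inequality absorbs the factor $(\log m)^k$. □

### 2.3 Integral prices

The scaling at the end of Lemma 1 does not preserve integrality, but a subtraction can take its place.

**Corollary 1.** *With unlimited availability of items, the approximation guarantee and time bounds of Theorem 1 can also be achieved when all pricings are required to be integral.*

*Proof.* Let $p$ be integral and globally envy-free, and use the notation from the proof of Lemma 1. The coefficients in (3) are integers, and so is $d=\max_{i\notin E}(t-p_i)\in[0,t/k]$.

- If $p_1\ge t/2$, put $q=r-d\mathbf 1$. By (2), the coefficient of $\mathbf 1$ in (3) is at least $d$.
- If $p_1<t/2$, put $q=r-d(\mathbf 1-e_1)$. Here $1\in E$, and the coefficient of $\mathbf 1-e_1$ exceeds $t/2\ge d$. By (2), all other prices are at least $t/2$.

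In both cases $q$ combines at most $k$ elementary pricings with nonnegative integer coefficients. For $i\notin E$ we have $(1-\frac1k)t\le q_i\le p_i\le(1+\frac1k)t$. For $i\in E$, either $q_i=p_i$, or $q_i=p_i-d$ with $d\le t/k\le2p_i/k$. Thus $q\le p\le\frac{k}{k-2}q$.

Put $\alpha=1+\frac1{4k}$. Run Algorithm 1 with the grid consisting of $0$ and the integers $\lceil\alpha^z\rceil$, for $z=0,1,2,\dots$ with $\alpha^z\le B$. This grid has $O(\log(mB))$ points, and rounding an integer in $[0,B]$ down to it loses a factor of at most $\alpha$. As before, the winners of $p$ still win after the coefficients of $q$ are rounded down, and only coefficients at most $B$ contribute to their payments. So the total loss is a factor of at most $\frac{k\alpha}{k-2}=1+\frac9{4k-8}$, which is at most $1+\frac4k$ for $k\ge5$. □

## 3 Limited availability of items

Now let item $i$ have only $c_i$ copies. As in Definition 1 of [5], every bidder who can afford his bundle must receive it. A pricing is therefore feasible only if each item $i$ is requested by at most $c_i$ winners. Lowering prices can create new winners and so destroy feasibility. This difficulty cannot be avoided, as we see by padding the reduction in Theorem 3 of [5].

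**Theorem 2.** *With limited availability of items and global envy-freeness, it is NP-hard to approximate the maximum revenue within a factor $n^{1-\gamma}$, for every fixed $0<\gamma<1$.*

*Proof.* Zuckerman [7] proved that it is NP-hard to approximate the maximum size of an independent set in an $n$-vertex graph within $n^{1-\gamma}$. Given such a graph, create an item for each edge and a bidder for each vertex. The bundle of bidder $v$ consists of the edges at $v$ and $n-\deg v\ge1$ private items. Every valuation is $n$, and every item has one copy.

The winners of a feasible pricing form an independent set, and each pays at most $n$. Conversely, let $U$ be an independent set. Price all items at $1$, and for each $v\notin U$ add $1/n$ to the price of one private item of $v$. The surcharges total at most $1$, so (1) holds. The winners are exactly $U$, and each pays $n$. Hence the maximum revenue is $n$ times the maximum size of an independent set. □

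## 4 Conclusion

Taking $E=I$ in (3) shows that the globally envy-free pricings are exactly the cone generated by the elementary pricings. Inequality (2) says that only a few generators can carry a large coefficient, and the approximation scheme for unlimited availability is then a grid search. The argument needs (1) for arbitrary sets of items. It does not apply to the highway variant in [5], where the condition is imposed only on sets of consecutive items.
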